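# A contraction proof for the central path in control constrained elliptic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual central path is studied for a linear-quadratic control problem for the Poisson equation in at most three dimensions, with positive control cost and bounded, uniformly separated control bounds. A short proof is given of the theorem of Weiser and Schiela that the path exists and converges to a Kuhn-Tucker point at the rate $\sqrt\mu$, with control and multipliers measured in $L_\infty$. The path and its end point are obtained together from Banach's fixed point theorem. No linearization or continuation is needed.

**AMS MSC 2020:** 49M15, 90C48, 90C51

**Keywords:** central path in function space, control constraints, contraction principle

## 1 Introduction

This note gives an elementary proof of the main result of Weiser and Schiela [12, Thm. 2.4]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, over which all function spaces are taken. The problem is

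$$
\min\ \frac12\|y-\tilde y\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad -\Delta y=u,\quad y\in H_0^1,\quad g_1(u),\,g_2(u)\ge0, \tag{1}
$$

where $g_1(u)=u-\underline u$ and $g_2(u)=\overline u-u$. Throughout we make the assumptions of [12]:

$$
\tilde y,\underline u,\overline u\in L_\infty,\qquad \alpha>0,\qquad \overline u-\underline u\ge\beta\ \text{ a.e. for a constant }\beta>0. \tag{2}
$$

Let $Y=H_0^1\cap L_\infty$ and $V=Y\times L_\infty\times Y\times L_\infty^2$, both with the sum norm. For $v=(y,u,\lambda,\eta)\in V$ and $\mu\ge0$ put

$$
F(v;\mu)=\begin{bmatrix} y-\tilde y-\Delta\lambda\\ \alpha u-\lambda-\eta_1+\eta_2\\ -\Delta y-u\\ \big(\psi(g_i(u),\eta_i;\mu)\big)_{i=1,2}\end{bmatrix},\qquad \psi(a,b;\mu)=a+b-\sqrt{a^2+b^2+2\mu}.
$$

Squaring shows that the Fischer-Burmeister function $\psi$ vanishes exactly when $a,b\ge0$ and $ab=\mu$. Hence the zeros of $F(\cdot\,;0)$ are the Kuhn-Tucker points of (1) in $V$. The zeros $v(\mu)$ for $\mu>0$ form the *central path*. The theorem of [12] states that, for a fixed $\rho>0$, the path exists for $0<\mu<\beta^2/(4\rho)$ and satisfies $\|v(\mu)-v(0)\|_V\le C\sqrt\mu$ with a Kuhn-Tucker point $v(0)$.

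The proof in [12], which builds on [10], splits the domain into nearly active and nearly inactive sets and applies a saddle point lemma twice to bound $\partial_vF^{-1}$. It then continues the path by an implicit function theorem and integrates $v'(\mu)$. Later analyses treat the primal-dual method [9], the control reduced method [8, 11], and mixed constraints [6]. As far as we know, they too derive their maximum norm estimates from the linearized system. For estimates in Hilbert norms by convexity, see [7].

Here one scalar inequality replaces these steps. It shows that the control is the fixed point of a contraction for every $\mu\ge0$, and it also bounds the dependence of this contraction on $\mu$. No starting point for a continuation, no barrier minimization and no passage to the limit $\mu\to0$ is required. The complete proof is in Section 2. Section 3 is a supplement which recovers the bound on $\partial_vF^{-1}$ for $\mu>0$, and Section 4 shows that the rate is sharp.

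The ingredients have earlier sources. Solving a variational inequality by a projected contraction goes back to Lions and Stampacchia [5], and Dafermos [3] used it for parameter dependence. Smoothed projections are standard for complementarity problems [2], as is the use of the arithmetic-geometric mean inequality on complementary pairs. Our fixed point map is the forward-backward barrier step that Bertocchi et al. [1] use as an algorithm in finite dimensions. It is also a damped form of the pointwise elimination of the control in [11]. The passage from $L_2$ to $L_\infty$ by elliptic smoothing is taken from [12], and Hölder continuity of the path is known from [9]. The contribution of this note is the short argument that results from combining them.

## 2 The central path

Let $S=(-\Delta)^{-1}:H^{-1}\to H_0^1$. Its restriction to $L_2$ is self-adjoint. The only regularity result we use is the classical estimate

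$$
\|Sf\|_Y\le C\|f\|_{L_2}\qquad\text{for all }f\in L_2, \tag{3}
$$

which holds because $2>d/2$ (see [4, Thm. 8.16]; for $d=1$ use $H_0^1\subset L_\infty$). The equation $F(v;\mu)=0$ is equivalent to

$$
y=Su,\qquad \lambda=S(\tilde y-Su), \tag{4}
$$

$$
\eta_1-\eta_2=q(u),\qquad g_i(u)\ge0,\quad \eta_i\ge0,\quad g_i(u)\,\eta_i=\mu\quad(i=1,2), \tag{5}
$$

where $q(u)=\alpha u+S^2u-S\tilde y$. We begin with a scalar version of (5).

**Lemma 2.1.** *Let $a<b$. For $t\ge0$ and $z\in\mathbb R$ there is exactly one $p=P_t(z)\in[a,b]$ such that*

$$
\zeta_1-\zeta_2=p-z,\qquad (p-a)\zeta_1=(b-p)\zeta_2=t
$$

*for some $\zeta_1,\zeta_2\ge0$. For all $s,t\ge0$ and $z,z'\in\mathbb R$,*

$$
|P_t(z)-P_s(z')|\le|z-z'|+\sqrt2\,|\sqrt t-\sqrt s|. \tag{6}
$$

*Proof.* For $t=0$ take $p=\max(a,\min(z,b))$. For $t>0$ solve $\varphi(p)=z$, where $\varphi(p)=p-\frac t{p-a}+\frac t{b-p}$ increases continuously from $-\infty$ to $\infty$ on $(a,b)$.

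If nonnegative numbers satisfy $g\zeta=t$ and $g'\zeta'=s$, then $g\zeta'+g'\zeta\ge2\sqrt{ts}$, and so

$$
(g-g')(\zeta-\zeta')\le(\sqrt t-\sqrt s)^2 .
$$

Let $p$ and $p'$ be any solutions for $(t,z)$ and $(s,z')$. Adding this inequality for the lower and the upper bound gives

$$
(p-p')\big((p-p')-(z-z')\big)\le2(\sqrt t-\sqrt s)^2 .
$$

The left side is at least $|p-p'|\,(|p-p'|-|z-z'|)$. If (6) failed, both of these factors would exceed $\sqrt2\,|\sqrt t-\sqrt s|$, a contradiction. The case $(s,z')=(t,z)$ gives uniqueness. $\square$

We apply $P_t$ to functions pointwise, with $a=\underline u(\xi)$ and $b=\overline u(\xi)$ at $\xi\in\Omega$. This preserves measurability. For $t=0$ that is clear, and for $t>0$ we have $P_t(z)>c$ exactly where $c\le a$, or $a<c<b$ and $\varphi(c)<z$.

Next we fix a step size and the linear part of the gradient step $u\mapsto u-\tau q(u)$:

$$
\tau=\big(1+\alpha+\|S\|_{L_2\to L_2}^2\big)^{-1},\qquad T=(1-\tau\alpha)I-\tau S^2 .
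$$

The operator $T$ is self-adjoint with $0\le T\le(1-\tau\alpha)I$. Hence $\|T\|_{L_2\to L_2}\le1-\tau\alpha<1$.

**Lemma 2.2.** *There is a constant $K=K(\Omega,\alpha)$ with the following property. If $e\in L_2$ satisfies $|e|\le|Te|+\varepsilon$ a.e. for a number $\varepsilon\ge0$, then $\|e\|_{L_\infty}\le K\varepsilon$.*

*Proof.* Taking $L_2$-norms gives $\tau\alpha\|e\|_{L_2}\le|\Omega|^{1/2}\varepsilon$. Inserting instead $|Te|\le(1-\tau\alpha)|e|+\tau|S^2e|$ and using (3) gives

$$
\tau\alpha|e|\le\tau|S^2e|+\varepsilon\le C\|e\|_{L_2}+\varepsilon\quad\text{a.e.}
$$

The two estimates together prove the claim. $\square$

The two lemmas yield the path, its end point and the rate at once.

**Theorem 2.3.** *Assume (2). For every $\mu\ge0$ the equation $F(v;\mu)=0$ has exactly one solution $v(\mu)\in V$. For every $\bar\mu>0$ there is a constant $C$ such that*

$$
\|v(\mu)-v(\nu)\|_V\le C\,|\sqrt\mu-\sqrt\nu|\qquad\text{for all }\mu,\nu\in[0,\bar\mu]. \tag{7}
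$$

*In particular, the central path is continuous and converges to the Kuhn-Tucker point $v(0)$, with $\|v(\mu)-v(0)\|_V\le C\sqrt\mu$ for $\mu\le\bar\mu$.*

*Proof.* Apply Lemma 2.1 with $t=\tau\mu$, $z=u-\tau q(u)$ and $\zeta=\tau\eta$. It shows that, for $u\in L_2$, the system (5) has a solution $\eta$ at almost every point if and only if

$$
u=P_{\tau\mu}(Tu+\tau S\tilde y). \tag{8}
$$

The right side lies between $\underline u$ and $\overline u$, and by (6) it is a contraction of $L_2$. Thus (8) has exactly one solution $u=u(\mu)$, and this solution is bounded.

The control determines $y,\lambda\in Y$ by (4). It also determines $\eta$. Indeed, let $G(u)=\max(g_1(u),g_2(u))\ge\beta/2$. By (5) we have $G(u)\eta_i\ge\mu$, with equality for at least one $i$ at each point. Hence $\min(\eta_1,\eta_2)=\mu/G(u)$, and therefore

$$
\eta_1=\max(q(u),0)+\frac\mu{G(u)},\qquad \eta_2=\max(-q(u),0)+\frac\mu{G(u)}. \tag{9}
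$$

These functions belong to $L_\infty$, which proves existence and uniqueness in $V$.

By (6) and (8), the difference $e=u(\mu)-u(\nu)$ satisfies $|e|\le|Te|+\sqrt{2\tau}\,|\sqrt\mu-\sqrt\nu|$. Lemma 2.2 gives

$$
\|e\|_{L_\infty}\le K\sqrt{2\tau}\,|\sqrt\mu-\sqrt\nu|.
$$

By (3), the functions $y,\lambda\in Y$ and $q(u)\in L_\infty$ depend Lipschitz continuously on $u\in L_\infty$. The term $\mu/G(u)$ in (9) changes by at most $2|\mu-\nu|/\beta+4\bar\mu|e|/\beta^2$. Since $|\mu-\nu|\le2\sqrt{\bar\mu}\,|\sqrt\mu-\sqrt\nu|$, the estimate (7) follows. $\square$

The choice $\bar\mu=\beta^2/(4\rho)$ and $\nu=0$ gives Theorem 2.4 of [12].

## 3 The linearized system

The uniform invertibility of $\partial_vF$ near the path [12, Thm. 2.3] was not needed above. It matters for Newton's method, however, and it also follows from Lemma 2.2.

Let $R=\Delta(Y)$ with $\|r\|_R=\|Sr\|_Y$, and let $Z=R\times L_\infty\times R\times L_\infty^2$. By (3), $L_2$ embeds continuously into $R$, so the first three rows of $F$ are continuous and affine. Since $\psi$ is smooth for $\mu>0$, the map $F:V\times(0,\infty)\to Z$ is continuously differentiable.

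**Theorem 3.1.** *Assume (2). For every $M>0$ there is a constant $\gamma$ such that $\partial_vF(v;\mu)$ is invertible with $\|\partial_vF(v;\mu)^{-1}\|_{Z\to V}\le\gamma$ for all $\mu>0$ and all $v\in V$ with $|\eta_1|,|\eta_2|\le M$ a.e.*

*Proof.* Consider $\partial_vF(v;\mu)\,\delta v=r=(r_1,\dots,r_5)$. The first and third equations give $\delta y=S(\delta u+r_3)$ and $\delta\lambda=S(r_1-\delta y)$. With $r_0=r_2+Sr_1-S^2r_3$, which satisfies $\|r_0\|_{L_\infty}\le C\|r\|_Z$, the remaining equations become

$$
B\begin{bmatrix}\delta u\\ \delta\eta_1\\ \delta\eta_2\end{bmatrix}=\begin{bmatrix}T\delta u+\tau r_0\\ r_4\\ r_5\end{bmatrix},\qquad B=\begin{bmatrix}1&-\tau&\tau\\ \sigma_1&\theta_1&0\\ -\sigma_2&0&\theta_2\end{bmatrix}. \tag{10}
$$

Here $\sigma_i=1-g_i/w_i$ and $\theta_i=1-\eta_i/w_i$, with $g_i=g_i(u)$ and $w_i=(g_i^2+\eta_i^2+2\mu)^{1/2}$. Thus $\sigma_i,\theta_i\in[0,2]$ and $\sigma_i+\theta_i\ge2-\sqrt2$.

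At almost every point some index $j$ has $g_j\ge\beta/2$, and then $\theta_j\ge\theta_0:=1-M(M^2+\beta^2/4)^{-1/2}>0$. As $\tau\le1$,

$$
\det B=\theta_1\theta_2+\tau(\sigma_1\theta_2+\sigma_2\theta_1)\ge\tau\theta_0(2-\sqrt2).
$$

By Cramer's rule $B^{-1}$ is uniformly bounded, and its upper left entry $k=\theta_1\theta_2/\det B$ lies in $[0,1]$. After multiplication by $B^{-1}$, the first row of (10) reads

$$
\delta u=k\,T\delta u+h,\qquad \|h\|_{L_\infty}\le C\|r\|_Z,
$$

where $h$ does not depend on $\delta v$. Since $kT$ is a contraction of $L_2$, there is exactly one solution, and Lemma 2.2 gives $\|\delta u\|_{L_\infty}\le K\|h\|_{L_\infty}$. The other two rows determine and bound $\delta\eta$ in $L_\infty$. Finally, (3) bounds $\delta y$ and $\delta\lambda$ in $Y$. $\square$

By (7), the multipliers are bounded on each neighborhood $\|v-v(\mu)\|_V\le c\sqrt\mu$, $0<\mu\le\bar\mu$. Theorem 3.1 therefore covers these neighborhoods for every $c>0$. Together with the implicit function theorem and uniqueness, it also shows that the path is continuously differentiable for $\mu>0$. Then (7) gives $\|v'(\mu)\|_V\le C/(2\sqrt\mu)$ on $(0,\bar\mu]$.

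The neighborhood in [12] formally contains the point $(v(0),0)$ as well. If $w_1,w_2>0$ a.e. at that point, the proof above applies unchanged to the pointwise derivative. Otherwise $F(\cdot\,;0)$ has no derivative at $v(0)$, because $\psi(0,s;0)=s-|s|$.

## 4 Example

The exponent in Theorem 2.3 cannot be improved under (2) alone. Take $\tilde y=0$, $\underline u=0$ and $\overline u=1$. Then $F(0;0)=0$, so $v(0)=0$. On the central path $u\,\eta_1=\mu$ a.e., and hence

$$
\|v(\mu)-v(0)\|_V\ge\|u+\eta_1\|_{L_\infty}\ge2\sqrt\mu .
$$
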